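# Sampling-Controlled Load Balancing: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simha and Kurose proposed a load balancing algorithm that uses a fixed stepsize and increasingly accurate estimates of marginal delays. They asserted that it converges almost surely to the optimal policy. We work under their assumptions: a unique optimum, no overloaded queue, and estimates that converge locally uniformly. Two elementary inequalities prove convergence, for an explicit range of stepsizes, whenever all marginal delays are equal at the optimum. This includes every interior optimum. In every other case the assertion is false, and the same proof bounds the limiting excess delay by a multiple of the stepsize. Their companion theorem, on diminishing stepsizes and unbiased estimates, is also false as printed. We prove a weaker form of it for square-summable stepsizes and bounded variances.

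## 1. Introduction

A scheduler sends each arriving job to one of $K$ processors at random, and tunes the routing probabilities using noisy measurements of the derivatives of the mean delay. The report of Simha and Kurose [13] treats two ways of suppressing the noise. *Stepsize-controlled iteration* shrinks the steps, as in classical stochastic approximation. *Sampling-controlled iteration*, which the report introduces, keeps the stepsize fixed and takes more samples at each iteration. We regard the convergence of this second scheme, Theorem 2 of [13], as the main theorem.

The difficulty is the rule that keeps the policy feasible. It sorts the estimates and leaves some processors out of the update, so it is discontinuous and is not a Euclidean projection. Our proof leaves the rule unchanged and rests on one observation: *a processor is left out only if it has almost no load to give up*. It follows that a short step certifies a nearly optimal policy, while a long step lowers the delay.

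Neither theorem of [13] can be proved exactly as printed, because both are false. For the main theorem we determine exactly which systems satisfy it, and prove it for all of them. For the stepsize-controlled theorem we give counterexamples and a partial repair.

Section 2 defines the problem and Section 3 reviews earlier arguments. Section 4 states the algorithm and the theorems, Section 5 gives the counterexamples, and Section 6 concludes. The proofs of the theorems are in the appendix.

## 2. Problem Definition

The model is that of [13].

- *Arrivals.* Interarrival times are i.i.d. with mean $1/\lambda$ and finite variance.
- *Service.* Processor $i$ serves its queue in order of arrival. Its service times are i.i.d. with mean $1/\mu_i$ and finite variance. No queue can be overloaded, that is, $\lambda\le\mu_i$.
- *Policy.* A job goes to processor $i$ with probability $x_i$. Arrivals, service times and routing choices are independent. For a fixed $q\in(0,1/K)$, called $q_{min}$ in [13], the feasible policies form the set
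$$S=\Big\{X:\ \sum_i x_i=1,\ x_i\ge q\text{ for all }i\Big\}.$$
- *Cost.* The mean delay is $D(X)=\sum_i x_iD_i(x_i)$, where $D_i$ is the steady-state mean delay at processor $i$. As in [13], $D$ has a unique minimizer $X^*$ on $S$.

Write $f_i(x_i)=\partial D/\partial x_i$ for the marginal delays, and $f=\nabla D$. Each $f_i$ is nondecreasing and $\Lambda$-Lipschitz on $[q,1-q]$, for some $\Lambda>0$. This is not an extra hypothesis. For Poisson arrivals it is immediate from the Pollaczek–Khinchine formula, and Lemma 1 in the appendix derives it in general.

Define the vector of Kuhn–Tucker multipliers $\nu$ by
$$\nu_i=f_i(x_i^*)-\min_j f_j(x_j^*).$$
If $\nu_i>0$ then $x_i^*=q$, since otherwise some load could be moved profitably away from $i$. In particular, $\nu=0$ when all $x_i^*>q$. Norms are Euclidean, and $\mathbf 1=(1,\dots,1)$.

## 3. Approaches to Proving Convergence

### 3.1 Comparison with a noise-free iteration

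The update originates with Heal [6]. Ho, Servi and Suri [7] developed it for resource allocation, and the feasibility rule is due to Kurose and Simha [9].

The argument in [13] is the only one we know for this algorithm with noise. It establishes uniform convergence of the estimates, imports a deterministic descent theorem from [9], and compares each noisy step with a noise-free one. Two points are left unresolved. The imported theorem, as quoted, gives a stepsize that depends on the target accuracy. Also, the noisy and noise-free steps need not leave out the same processors.

Growing sample sizes were studied further by Dupuis and Simha [3], Bartusek and Makowski [1], and Pasupathy et al. [11]. To our knowledge these works do not analyze the present feasibility rule.

### 3.2 Direct descent

We estimate the noisy step itself, so neither the deterministic theorem nor the comparison is needed. The pattern is standard for unconstrained gradient methods with errors: combine a descent inequality with a bound on the optimality gap in terms of the gradient. See Friedlander and Schmidt [4] and Berahas, Cao and Scheinberg [2]. Our contribution is the gap bound (7) for this rule, and the resulting exact condition for convergence.

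The proof of Theorem 1 adapts the argument of Robbins and Siegmund [12]. Convexity under random routing was studied by Gün et al. [5]. Stalling at a constraint, as in Section 5, is a familiar hazard of feasible direction methods [15].

## 4. Two Stochastic Approximation Schemes

Start from $X^{(0)}\in S$. At iteration $n$ the scheduler has estimates $g_i=\hat f_i^{(n)}(x_i^{(n)})$, whose error is $e^{(n)}=g-f(X^{(n)})$. For a set $A$ of processors, let $\bar g_A$ be the average of the $g_i$ over $A$, and put
$$\Delta_i=\bar g_A-g_i\quad(i\in A),\qquad \Delta_i=0\quad(i\notin A).$$
The update is $X^{(n+1)}=X^{(n)}+a_n\Delta$, with deterministic stepsizes $a_n>0$ and with $A$ chosen as follows.

1. Begin with the processors whose estimate is smallest.
2. Examine the others in increasing order of their estimates. Add each one if the update computed from the enlarged set keeps every coordinate at least $q$. Otherwise leave it out.

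By construction, all iterates lie in $S$.

**Stepsize-controlled iteration.** Theorem 1 of [13] asserts that $X^{(n)}\to X^*$ almost surely if $a_n\to0$, $\sum a_n=\infty$, the estimates are independent and unbiased with finite variance, and a strong law holds for the increments. Examples 2 and 3 refute this. The following weaker statement is true.

**THEOREM 1.** *Suppose that $\sum a_n=\infty$, $\sum a_n^2<\infty$, $\sup_nE|e^{(n)}|^2<\infty$, and each $e^{(n)}$ has conditional mean zero given the past. Then, almost surely, either $X^{(n)}\to X^*$, or $\liminf_n x_j^{(n)}=q$ for some $j$ with $x_j^*>q$.*

PROOF: See the appendix.

**Sampling-controlled iteration.** Here the sample sizes $L^{(n)}$ increase strictly, and the estimates may be biased. Assumptions A5 and A6 of [13] amount to the following condition.

**(C)** With probability one, for every $i$, every $x$ in the range of $x_i$, and every $\epsilon>0$, there are an integer $M$ and a neighbourhood of $x$ on which $|\hat f_i^{(n)}-f_i|<\epsilon$ for all $n>M$.

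A single exceptional null set serves for all $x$, which is how [13] uses these assumptions in its Lemma 1. Theorem 2 of [13] asserts that some constant stepsize then gives $X^{(n)}\to X^*$ almost surely.

**THEOREM 2.** *Suppose that (C) holds, $a_n\le 1/(4K\Lambda)$ for all large $n$, and $\sum a_n=\infty$. Then, almost surely,*
$$\limsup_n\,\big[D(X^{(n)})-D(X^*)\big]\ \le\ 4K|\nu|^2\limsup_n a_n. \tag{1}$$
*In particular, if $\nu=0$, then $X^{(n)}\to X^*$ almost surely for every constant stepsize $0<a\le1/(4K\Lambda)$.*

PROOF: See the appendix.

Three comments follow. First, the iterates may meet the boundary of $S$, and the admissible stepsizes do not depend on the distance from $X^*$ to that boundary. Second, no rate of decay of the errors and no strong convexity are required. Third, if (C) holds, $a_n\to0$ and $\sum a_n=\infty$, then (1) gives convergence to $X^*$ for every $\nu$.

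## 5. Counterexamples and Discussion

The examples use additive errors that the assumptions of [13] permit. They make no claim about particular estimators, such as perturbation analysis.

### 5.1 The condition $\nu=0$ is necessary

**Example 1.** Take any system with $\nu\ne0$, any constant stepsize $a>0$, and a start with all $x_i^{(0)}>q$. Let $e^{(n)}=Z_n/\sqrt{L^{(n)}}$, where the $Z_n$ are independent standard normal vectors. These errors do not depend on the policy, and they tend to zero almost surely because $L^{(n)}>n$. Thus (C) holds. We show that $P(X^{(n)}\to X^*)=0$.

Choose $j$ with $\nu_j$ largest, so that $x_j^*=q$. On almost every path with $X^{(n)}\to X^*$, the estimates tend to $f(X^*)$. Since $A$ contains a processor with the smallest estimate, whenever $j\in A$ we have
$$-\Delta_j=\frac1{|A|}\sum_{i\in A}(g_j-g_i)\ge\frac{\nu_j}{K}-o(1).$$
The steps of a convergent sequence tend to zero, so $j$ is left out for all large $n$. Hence $x_j^{(n)}$ is eventually constant, and must equal $q$ at some finite time.

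This has probability zero. Given the past, the next value of $x_j$ is either its current value or one of the finitely many variables $x_j+a(\bar g_A-g_j)$ with $j\in A$ and $|A|\ge2$. Each of these has a density. By induction, $x_j^{(n)}>q$ for all $n$, almost surely.

Such systems exist. For two $M/M/1$ queues with $\lambda=1$, $\mu_1=10$ and $\mu_2=2$, we have $f_i(x)=\mu_i/(\mu_i-x)^2$. Thus $f_1<1/2\le f_2$ throughout, and $\nu\neq0$.

Consequently, *Theorem 2 of [13] holds for a given system, for all admissible estimates and starting points, if and only if $\nu=0$.*

### 5.2 Unbiased estimates do not suffice

Both examples below use identical $M/M/1$ queues, so $X^*$ is the uniform policy. The errors are bounded, centred and independent over time. The increments are therefore bounded, and the strong law required in [13] follows from the strong law for martingales.

**Example 2.** Let $K=3$ and $x_3^{(0)}=q$. Let $e^{(n)}=(R\sigma_n,-R\sigma_n,0)$, where the $\sigma_n$ are independent fair signs and $R$ exceeds every difference of marginal delays on $S$. Processor 3 always has the middle estimate. When it is examined, its proposed increment is negative, so it is left out. Hence $x_3^{(n)}=q$ forever, whatever the stepsizes. The second alternative in Theorem 1 can therefore occur.

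**Example 3.** Let $K=2$, and let all the $e_i^{(n)}$ be independent fair signs, so that the errors are also independent across processors. For $k=1,2,\dots$ in turn, use the stepsize $1/k$ for $4^k$ blocks of $k$ iterations each. Then $a_n\to0$ and $\sum a_n=\infty$.

A block of length $k$ has $e^{(n)}=(-1,1)$ throughout with probability $4^{-k}$. By the second Borel–Cantelli lemma, infinitely many blocks do so, almost surely. If $X^{(n)}\to X^*$, then eventually neither processor is left out and $|f_1-f_2|\le1$. Each late block of this kind then raises $x_1$ by at least $1/2$, a contradiction. So convergence has probability zero.

## 6. Conclusions

Under (C), sampling-controlled iteration with a small fixed stepsize converges to the optimal policy when the marginal delays there are equal. Otherwise it may fail to converge, but its limiting excess delay is at most proportional to the stepsize. Our result for stepsize-controlled iteration is only partial. We have not determined whether independence of the errors across processors, added to the hypotheses of Theorem 1, rules out its second alternative.

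## Appendix

Within one iteration we write $X,a,e$ for $X^{(n)},a_n,e^{(n)}$. Put
$$\delta_n=D(X^{(n)})-D(X^*),\qquad u_i=g_i-\min_jg_j\ \ge0 .$$
Convexity gives $\delta_n\le\langle f(X),X-X^*\rangle$. We also note that $\langle\mathbf 1,X-X^*\rangle=0$ and $|X-X^*|\le2$.

We use three facts about a single step. First, $-\Delta$ is the orthogonal projection of $g$ onto the vectors supported on $A$ with sum zero. Hence
$$\langle g,\Delta\rangle=-|\Delta|^2,\qquad |\Delta|\le|g|. \tag{2}$$

Second,
$$u_i\le2|\Delta|\quad(i\in A),\qquad\qquad x_j-q<a\,u_j\quad(j\notin A). \tag{3}$$
For the left inequality, $A$ contains a minimizer $k$ of $g$, and $u_i=\Delta_k-\Delta_i$. For the right one, adding a candidate $j$ raises the average of the estimates, so it cannot make an earlier member infeasible. Thus $j$ is left out only if its own proposed decrease exceeds $x_j-q$. That decrease is at most $au_j$.

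Third, for every real $c$,
$$|u|^2\le\sum_{i<j}(g_i-g_j)^2\le K|g-c\mathbf 1|^2. \tag{4}$$

**PROOF OF THEOREM 1.** The series $\sum a_n^2|g|^2$ has finite expectation. The series $\sum a_n\langle e,X-X^*\rangle$ is a martingale bounded in $L^2$. Both converge almost surely.

Fix a path on which both converge and the second alternative fails. Since $a_n|g|\to0$, (3) shows that for large $n$ only processors with $x_j^*=q$ are left out. Using $g_j-\bar g_A\le u_j$, (3) and (4), we get
$$\langle\Delta,X-X^*\rangle=-\langle g,X-X^*\rangle+\sum_{j\notin A}(g_j-\bar g_A)(x_j-q)\le-\langle g,X-X^*\rangle+aK|g|^2 .$$
So for large $n$, the quantity $V_n=|X^{(n)}-X^*|^2$ satisfies
$$V_{n+1}\le V_n-2a_n\delta_n+r_n,\qquad r_n=(2K+1)a_n^2|g|^2-2a_n\langle e,X-X^*\rangle,$$
and $\sum r_n$ converges. The sequence $V_n+\sum_{k\ge n}r_k$ is eventually nonincreasing and is bounded below. Hence $V_n$ converges and $\sum a_n\delta_n<\infty$. Since $\sum a_n=\infty$, we have $\delta_n\to0$ along a subsequence. By compactness and uniqueness of $X^*$, the limit of $V_n$ is zero. □

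The next lemma concerns only the queueing model. Its sole purpose is to spare us a smoothness hypothesis on $D$.

**LEMMA 1.** *Each $f_i$ is nondecreasing and Lipschitz on $[q,1-q]$.*

PROOF: We use two classical facts about a random walk $U_n$ with $U_0=0$ whose i.i.d. increments have negative mean and finite variance. The mean $E\sup_{n\ge0}U_n$ is finite [8], and it equals $\sum_{n\ge1}E[U_n^+]/n$ [14].

Fix $i$, and let $0\le x\le\bar x=1-q/2$. Take increments $IB-T$, where $I$ is Bernoulli$(x)$, $B$ is a service time and $T$ is an interarrival time. The work at queue $i$, observed at arrivals to the scheduler, follows Lindley's recursion [10] with these increments, and is independent of the arriving job's route. Thus $D_i(x)=1/\mu_i+w(x)$, where
$$w(x)=E\sup_nU_n=\sum_{n\ge1}p_n(x),\qquad p_n(x)=E[U_n^+]/n .$$
The function $w$ is nondecreasing, by coupling the Bernoulli variables.

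Now $E[U_n^+]$ is symmetric in the $n$ Bernoulli parameters and affine in each. So $p_1''=0$ and, with fresh independent $B,B',T,T'$,
$$p_{m+2}''(x)=(m+1)\,E\,\psi(U_m-T-T'),$$
$$\psi(s)=(s+B+B')^+-(s+B)^+-(s+B')^++s^+ .$$
Here $0\le\psi\le\min(B,B')$, and $\psi$ vanishes outside $[-y,0]$, where $y=B+B'$.

Condition on the four fresh variables. Put $J=[T+T'-y,\,T+T']$ and $N=1+\max\{m:U_m\ge-y\}$. With $2\eta=1/\lambda-\bar x/\mu_i>0$, we have
$$N\le1+\eta^{-1}\Big(y+\sup_m(U_m+\eta m)\Big).$$
The mean of this supremum is at most its finite value at $\bar x$. Hence $EN\le C(1+y)$, uniformly in $x$.

The walk visits $J$ at a time $m\ge k$ only if $N>k$. By the strong Markov property, the expected number of visits from the first such time onward is at most $EN$. Therefore
$$\sum_{m\ge0}(m+1)P(U_m\in J)=\sum_{k\ge0}E\,\#\{m\ge k:U_m\in J\}\le\sum_{k\ge0}P(N>k)\,EN=(EN)^2 .$$
Removing the conditioning gives
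$$\sum_np_n''(x)\le H:=C^2E\big[\min(B,B')(1+B+B')^2\big]\le3C^2E\big[B+B'B^2+BB'^2\big]<\infty .$$
Passing to the limit in partial sums, both $w$ and $Hx^2/2-w$ are convex. So $w$ is differentiable on $(0,\bar x)$, and $w'$ is nonnegative, nondecreasing and $H$-Lipschitz. The claim follows from $f_i=1/\mu_i+w+xw'$. □

**PROOF OF THEOREM 2.** Fix a path on which (C) holds. Then $e^{(n)}\to0$. Otherwise some $|e_i^{(n)}|$ would stay above a positive number along a subsequence on which $x_i^{(n)}$ converges, contradicting (C) at the limit point. From now on, $n$ is large enough that $a\le1/(4K\Lambda)$.

*A long step lowers the delay.* Since $f$ is $\Lambda$-Lipschitz and $f(X)=g-e$, (2) gives
$$\delta_{n+1}-\delta_n\le-a|\Delta|^2+a|e||\Delta|+\tfrac12\Lambda a^2|\Delta|^2\le-\tfrac a2|\Delta|^2+a|e|^2. \tag{5}$$
The last step uses $a\Lambda\le\frac12$ and $|e||\Delta|\le\frac14|\Delta|^2+|e|^2$.

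*A short step certifies a small gap.* Put $G=\langle f(X),X-X^*\rangle$. By (3), and because $x_i^*\ge q$,
$$G=\langle u-e,X-X^*\rangle\le\sum_iu_i(x_i-q)+2|e|\le2|\Delta|+a|u|^2+2|e|. \tag{6}$$
Let $h=f(X)-f(X^*)$. Each $f_i$ is nondecreasing and $\Lambda$-Lipschitz, so $h_i^2\le\Lambda h_i(x_i-x_i^*)$. Optimality gives $\langle f(X^*),X-X^*\rangle\ge0$, and therefore $|h|^2\le\Lambda G$. Applying (4) with $c=\min_jf_j(x_j^*)$,
$$a|u|^2\le aK|h+\nu+e|^2\le\tfrac12G+2aK|\nu+e|^2 .$$
Substituting in (6) yields
$$\delta_n\le G\le4|\Delta|+4|e|+4aK|\nu+e|^2. \tag{7}$$

*Conclusion.* Let $b$ be the right side of (1), and fix $\epsilon>0$. Since $e^{(n)}\to0$, for all large $n$ we have
$$\delta_n\le4|\Delta|+b+\epsilon,\qquad |e|^2\le\epsilon^2/4,\qquad a|e|^2\le\epsilon .$$
If $\delta_n>b+5\epsilon$, then $|\Delta|>\epsilon$, and (5) lowers $\delta_n$ by at least $a_n\epsilon^2/4$. Since $\sum a_n=\infty$, this cannot continue forever, so $\delta_n\le b+5\epsilon$ at some large $n$. By (5), no later step raises $\delta_n$ by more than $\epsilon$, and no step from above $b+5\epsilon$ raises it at all. Hence $\delta_n\le b+6\epsilon$ from then on, which proves (1).

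If $b=0$, then $\delta_n\to0$. Compactness of $S$ and uniqueness of the minimizer give $X^{(n)}\to X^*$. □
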